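# Symmetry Breaking in the Most Dispersed Subset of Random Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** From $N$ independent points in $\mathbb R^d$ with a common rotationally invariant density, choose $M\sim\alpha N$, with $0<\alpha<1$, so as to maximise the sum of their squared mutual distances. Cunden, Cuppone, Gramegna and Vivo derived a formula for the scaled cumulant generating function of this maximum, assuming that the discarded points fill a ball centred at the origin. We show how far the formula extends into the lower tail. It is exact for every such density as long as its value is at most $\max\{\alpha d/2,\ d/2-1-1/e\}$. For $d\ge2$ we construct smooth densities for which it fails just above $d/2-1+\alpha\log(1/\alpha)/(1-\alpha)$, because the ball moves off centre, and we give an analogue for $d=1$. The universal threshold is thus $d/2$ up to a bounded additive error, and it vanishes as $\alpha\to0$ exactly when $d\le2$. We also prove a corrected lower-tail formula, valid for every density. For typical samples, the optimal subset is the complement of a centred ball, up to $o(N)$ points, if and only if $r\Pr(|X|>r)\to0$. If $r\Pr(|X|>r)\to\infty$, it is a random half-space.

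## 1 Introduction

In a maximum dispersion problem, each of $N$ individuals is described by $d$ traits, and one looks for the $M$ individuals that differ most from one another. Most of the literature is algorithmic (see [1] for a review). For squared Euclidean distances, Cevallos, Eisenbrand and Zenklusen [2] showed that a concave relaxation becomes tight as $M$ grows.

Random instances were studied by Cunden, Cuppone, Gramegna and Vivo [3], whose companion paper [4] treats the max–min objective on a line. For independent traits with a rotationally invariant density, they reach two conclusions by mean-field and replica arguments. First, one should select the points outside a ball centred at the origin. Second, rare samples have the same geometry with a different radius. This gives a *radial formula* for the Scaled Cumulant Generating Function (SCGF) of the maximal dispersion, which agrees with their simulations for Gaussian traits. They leave heavy-tailed traits as an open problem. We know of no later proof or refutation of the radial formula.

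There is a reason to doubt it. A sample can achieve a small dispersion by gathering around a point other than the origin. In the degenerate case of unit vectors with $M=N$, the tilted ensemble is the mean-field $O(d)$ ferromagnet, which magnetises at low temperature [5]. For $M<N$ the optimiser reacts to a lopsided sample by discarding points on the crowded side, so it is not clear when the symmetry breaks.

In this paper, we locate the limits of both conclusions. Let $\theta_d(\alpha)$ be the infimum of the values taken by the radial formula where it is wrong in the lower tail, over all rotationally invariant densities. Our main result is that, for $d\geq2$ and $0<\alpha<1$,

$$
\max\Big\{\frac{\alpha d}{2},\ \frac d2-1-\frac1e\Big\}\ \le\ \theta_d(\alpha)\ \le\ \frac d2-1+\frac{\alpha\log(1/\alpha)}{1-\alpha}.
$$

The lower bound needs no moment, smoothness or shape assumption. The upper bound comes from an explicit construction. The two differ by less than $1+1/e$ and merge as $\alpha\to1$; we do not determine the exact value.

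For typical samples, we show that the centred ball survives well beyond finite variance and first fails at tails of Cauchy type.

### 1.1 Outline of the paper

Section 2 fixes the notation. Section 3 derives the exact SCGF and compares it with the radial formula in examples. Section 4 proves the bounds on $\theta_d(\alpha)$, and Section 5 treats heavy tails. Section 6 lists open questions. The Appendix proves the one-dimensional inequality behind the lower bound.

## 2 Problem setting

### 2.1 Maximal $M$-dispersion

For $x_1,\dots,x_N\in\mathbb R^d$ and $\sigma\in\{0,1\}^N$ with $\sum_i\sigma_i=M$, the dispersion is $D(\sigma)=\sum_{i,j}|x_i-x_j|^2\sigma_i\sigma_j$. Its maximum over $\sigma$ is $D^M_{\max}$. For every $c\in\mathbb R^d$,

$$
D(\sigma)=2M\sum_i\sigma_i|x_i-c|^2-2\Big|\sum_i\sigma_i(x_i-c)\Big|^2. \tag{1}
$$

Throughout, $X,X_1,X_2,\dots$ are i.i.d. with density $f$, the dimension $d$ is fixed, and $M/N\to\alpha\in(0,1)$. We write $\beta=1-\alpha$, $Y=|X|^2$ and $z_+=\max(z,0)$.

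### 2.2 The SCGF and the radial formula

The SCGF is

$$
\Phi_\alpha(p)=\lim_{N\to\infty}-\frac1N\log\mathbb E\big[e^{-pD^M_{\max}/N}\big],
$$

so that $p>0$ probes unusually small dispersions. Put $\lambda=2\alpha p$ and

$$
A(t)=\mathbb E[e^{-\lambda Y};Y>t],\qquad B(t)=\Pr(Y\le t).
$$

The prediction of [3, Eqs. (59)–(60)] for rotationally invariant $f$ is that $\Phi_\alpha(p)$ equals

$$
\Phi^{\rm rad}_\alpha(p)=\inf_{t\ge0}\Big[-\alpha\log\frac{A(t)}\alpha-\beta\log\frac{B(t)}\beta\Big]. \tag{2}
$$

Here $t$ is the squared radius of the discarded ball. The typical radius $R(\alpha)$ solves $\Pr(|X|>R(\alpha))=\alpha$. The typical value of $D^M_{\max}/N^2$ given in [3] is

$$
\kappa_1=2\alpha\,\mathbb E[Y;|X|>R(\alpha)]=2\alpha\min_{t\geq0}\big(\alpha t+\mathbb E(Y-t)_+\big).
$$

## 3 Any density – The exact SCGF

We now let the centre of the ball vary along with its radius. For $c\in\mathbb R^d$ and $t\ge0$, define

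$$
Z_p(c,t)=\mathbb E\exp\Big(-\lambda\big[\alpha t+(|X-c|^2-t)_+\big]\Big).
$$

**Theorem 1.** *(a) For every density $f$ and every $p>0$, the SCGF exists, and*

$$
\Phi_\alpha(p)=-\log\sup_{c,t}Z_p(c,t),\qquad \Phi^{\rm rad}_\alpha(p)=-\log\sup_tZ_p(0,t). \tag{3}
$$

*(b) If $f$ is even, $p<0$, and $\mathbb Ee^{qY}<\infty$ for some $q>2\alpha|p|$, then $\Phi_\alpha(p)=\Phi^{\rm rad}_\alpha(p)$.*

By (3) and Jensen's inequality, $\Phi_\alpha(p)\le\Phi_\alpha^{\rm rad}(p)\le p\kappa_1$ for $p>0$.

The replica equations of [3, Section 5] do allow a nonzero centre, which is then set to zero for rotationally invariant $f$. Theorem 1 says which solution must be chosen. Its proof uses the relaxation of [2], dualised by the variational formula for tail means of Rockafellar and Uryasev [6]. For large deviations of empirical optimisation problems in general, see [7].

### 3.1 From subsets to balls

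For $0<M<N$, let

$$
U=\min_{c\in\mathbb R^d,\,t\in\mathbb R}\Big[Mt+\sum_i(|x_i-c|^2-t)_+\Big].
$$

The bracket is convex and coercive, and its minimisers have $t\geq0$. We claim that

$$
2MU\Big(1-\frac{(d+1)^2}{M^2}\Big)\le D^M_{\max}\le2MU. \tag{4}
$$

The upper bound follows from (1).

For the lower bound, take a minimiser $(c,t)$. The subgradient condition provides weights $w_i\in[0,1]$ with $\sum w_i=M$ and $\sum w_i(x_i-c)=0$. They equal $1$ when $|x_i-c|^2>t$ and $0$ when $|x_i-c|^2<t$. A vertex of the polytope of such weights has at most $d+1$ fractional entries, all belonging to points with $|x_i-c|^2=t$. Round these entries, preserving their sum, to obtain $\sigma$. Then $\sum\sigma_i|x_i-c|^2=U$, and

$$
\Big|\sum\sigma_i(x_i-c)\Big|^2\le(d+1)^2t\le(d+1)^2U/M.
$$

Now (1) gives (4).

### 3.2 Proof of Theorem 1

*The full formula.* Put $F(c,t)=\alpha t+N^{-1}\sum_i(|X_i-c|^2-t)_+$, with minimum $F_*=F(c_*,t_*)$ over $c\in\mathbb R^d$, $t\geq0$. By (4), $D^M_{\max}/N^2=(1+o(1))\,2\alpha F_*$, uniformly over samples. For every $(c,t)$ we have $\mathbb Ee^{-\lambda NF_*}\ge Z_p(c,t)^N$.

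For the reverse bound, fix $\varepsilon\in(0,1)$. If $|c-c_*|\le\varepsilon$, then $|x-c|^2\le(1+\varepsilon)|x-c_*|^2+2\varepsilon$ for all $x$. If also $t-(1+\varepsilon)t_*\in[2\varepsilon,3\varepsilon]$, then $F(c,t)\le(1+\varepsilon)F_*+3\varepsilon$. These pairs $(c,t)$ fill a set of deterministic volume $V_\varepsilon>0$. With $p'=p/(1+\varepsilon)$, it follows that

$$
V_\varepsilon e^{-3\varepsilon\lambda N}\,\mathbb Ee^{-\lambda NF_*}\le\iint Z_{p'}^N\,dc\,dt\le(\sup Z_{p'})^{N-1}\iint Z_{p'}\,dc\,dt .
$$

The last integral is finite, as one sees by integrating over $c$ before taking the expectation. The function $p\mapsto-\log\sup Z_p$ is finite and concave on $(0,\infty)$, hence continuous. This lets us absorb the factor $1+o(1)$ and send $\varepsilon\to0$, which proves the first formula in (3).

*The radial formula.* The weighted arithmetic–geometric mean inequality gives

$$
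Z_p(0,t)=e^{-\alpha\lambda t}\big(B+e^{\lambda t}A\big)\ge(A/\alpha)^\alpha(B/\beta)^\beta,
$$

with equality when $\beta e^{\lambda t}A=\alpha B$. Moreover,

$$
\partial_tZ_p(0,t)=\lambda e^{-\alpha\lambda t}(\beta e^{\lambda t}A-\alpha B).
$$

This derivative is positive at $t=0$, and $Z_p(0,t)\to0$ as $t\to\infty$. So the maximum is attained at a point where equality holds, which proves the second formula in (3).

*Negative $p$.* Let $\sigma^{\rm rad}$ select the $M$ points of largest norm, and let $T$ be the sum of their squared norms. By (1) and the evenness of $f$,

$$
D^M_{\max}\le2MT,\qquad \mathbb E\big[D(\sigma^{\rm rad})\,\big|\,|X_1|,\dots,|X_N|\big]=2(M-1)T. \tag{5}
$$

By Jensen's inequality, $\mathbb Ee^{-pD^M_{\max}/N}$ therefore lies between $\mathbb Ee^{-2p(M-1)T/N}$ and $\mathbb Ee^{-2pMT/N}$. Conditioning on the $(M+1)$-th largest norm gives

$$
\mathbb Ee^{-\lambda T}=\frac{N!}{M!\,(N-M-1)!}\int A^MB^{N-M-1}\,dB .
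$$

The functions $A,B$ are bounded, continuous, and constant on intervals not charged by $dB$. Laplace's method thus yields $-N^{-1}\log\mathbb Ee^{-\lambda T}\to\Phi^{\rm rad}_\alpha(p)$. This limit is finite and concave near $p$, hence continuous, and (b) follows. ∎

**Example 1 (Decreasing densities).** Let $f$ be a non-increasing function of $|x|$. A centred ball then carries at least as much mass as any of its translates, so $|X-c|$ stochastically dominates $|X|$. Hence $Z_p(c,t)\le Z_p(0,t)$, and the radial formula holds for all $p>0$. This covers the uniform and Gaussian examples of [3].

**Example 2 (A mode away from the origin).** Let $f$ be bounded and continuous, and put $\psi_s(z)=e^{-\alpha s-(|z|^2-s)_+}\le e^{-\alpha|z|^2}$. Then

$$
\lambda^{d/2}Z_p(c,s/\lambda)=\int f(c+z/\sqrt\lambda)\,\psi_s(z)\,dz .
$$

This is at most $\sup f\int\psi_s$. For fixed $c$ it tends to $f(c)\int\psi_s$ as $p\to\infty$, uniformly in $s$. Therefore

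$$
\lim_{p\to\infty}\big[\Phi^{\rm rad}_\alpha(p)-\Phi_\alpha(p)\big]=\log\frac{\sup f}{f(0)} .
$$

The radial formula thus fails at large $p$ whenever $f(0)<\sup f$. A simple case in $d=1$ is an equal mixture of two unit Gaussians centred at $\pm2$.

**Example 3 (An annulus).** Let $f$ vanish on $|x|<r_0$. Then $\Phi^{\rm rad}_\alpha(p)\ge2\alpha^2r_0^2p$ for $p>0$, so the predicted rate function $\sup_p(\Phi_\alpha^{\rm rad}(p)-p\xi)$ is infinite for $\xi<2\alpha^2r_0^2$. Yet for every $\xi>0$, a small enough ball $b$ of positive mass gives $\Pr(D^M_{\max}\le N^2\xi)\ge\Pr(X\in b)^N$. The true rate is finite.

## 4 Rotationally invariant densities – The symmetry-breaking threshold

Examples 2 and 3 concern the far tail. We now ask how early the failure can occur. The parameter $p$ depends on the unit of length, so we measure depth in the tail by the value of the radial formula itself:

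$$
\theta_d(\alpha)=\inf\big\{\Phi^{\rm rad}_\alpha(p):\ f\text{ rotationally invariant},\ p>0,\ \Phi_\alpha(p)\ne\Phi^{\rm rad}_\alpha(p)\big\}.
$$

Set

$$
\theta^-=\max\Big\{\frac{\alpha d}2,\ \frac d2-1-\frac1e\Big\},\qquad
\theta^+=\begin{cases}\dfrac d2-1+\dfrac\alpha\beta\log\dfrac1\alpha,&d\ge2,\\[2mm] \dfrac\alpha\beta\log\dfrac2{1+\alpha},&d=1.\end{cases}
$$

**Theorem 2.** *Let $d\ge1$, $0<\alpha<1$ and $p>0$.*

*(a) If $f$ is rotationally invariant and $\Phi^{\rm rad}_\alpha(p)\le\theta^-$, then $\Phi_\alpha(p)=\Phi^{\rm rad}_\alpha(p)$. In particular, this holds when $p\kappa_1\le\theta^-$.*

*(b) For every $\varepsilon>0$ there is a smooth, compactly supported, rotationally invariant density with*

$$
\Phi_\alpha(p)<\Phi^{\rm rad}_\alpha(p)\le p\kappa_1<\theta^++\varepsilon .
$$

*Hence $\theta^-\le\theta_d(\alpha)\le\theta^+$. As $\alpha\to0$, the threshold tends to zero if and only if $d\le2$.*

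In the proof we rescale $X$ so that $\lambda=1$, and write

$$
Z(c,t)=e^{-\alpha t}\,\mathbb E\min\big(1,e^{t-|X-c|^2}\big).
$$

### 4.1 An extremal radial law

Define $S$ by $\Phi^{\rm rad}_\alpha(p)=\alpha S$. By (3),

$$
\mathbb E\min(1,e^{s-Y})\le\min\big(1,e^{\alpha(s-S)}\big)\qquad(s\in\mathbb R). \tag{6}
$$

The case $s<0$ follows from the case $s=0$.

Both halves of Theorem 2 rest on a law for which all squared radii in $[0,S]$ are optimal at once. Let $Y_S$ have distribution

$$
\beta e^{-\alpha S}\,\delta_0+\alpha\beta e^{\alpha(y-S)}\mathbf 1_{0<y<S}\,dy+\alpha\,\delta_S .
$$

For $0\le s<S$, direct integration gives

$$
\Pr(Y_S\le s)=\beta e^{\alpha(s-S)},\qquad \mathbb E[e^{s-Y_S};Y_S>s]=\alpha e^{\alpha(s-S)}. \tag{7}
$$

So $Y_S$ satisfies (6), with equality for every $s\ge0$.

Call a bounded function $\chi$ on $[0,\infty)$ *admissible* if it is concave and non-decreasing in the variable $v=e^{-y}\in(0,1]$. Such a function is a constant plus a positive mixture of the functions $\min(v,v')$ with $v'\in(0,1]$. These are multiples of $\min(1,e^{s-y})$ with $s\ge0$. Hence (6) implies the usual increasing concave comparison:

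$$
\mathbb E\chi(Y)\le\mathbb E\chi(Y_S)\qquad\text{for every admissible }\chi. \tag{8}
$$

### 4.2 Densities that break the symmetry early

We prove (b). Choose $S$ with $\theta^+<\alpha S<\theta^++\varepsilon$, and let $X$ be rotationally invariant with $|X|^2$ distributed as $Y_S$. Then $\sup_tZ(0,t)=e^{-\alpha S}$, and every $t\in[0,S]$ attains it.

Fix $t\in(0,S)$. The kernel $k(x)=\min(1,e^{t-|x|^2})$ is smooth off the sphere $|x|^2=t$, and $X$ has a smooth density near that sphere. So $Z(\cdot,t)$ is smooth near $c=0$. On functions of $y=|x|^2$ the Laplacian is $4y\partial_y^2+2d\,\partial_y$, whence

$$
\Delta k=(4y-2d)e^{t-y}\mathbf 1_{y>t}-4t\,\delta(y-t).
$$

By (7),

$$
\mathbb E\big[(Y_S-t)e^{t-Y_S};Y_S>t\big]=\int_t^S e^{t-s}\,\alpha e^{\alpha(s-S)}ds=\alpha e^{\alpha(t-S)}\,\frac{1-e^{-\beta(S-t)}}\beta .
$$

The density of $Y_S$ at $t$ is $\alpha\beta e^{\alpha(t-S)}$. Combining these facts with (7), we find

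$$
\Delta_cZ(0,t)=4\alpha e^{-\alpha S}\Big[\alpha t+\frac{1-e^{-\beta(S-t)}}{\beta}-\frac d2\Big]. \tag{9}
$$

For $d\ge2$, take $t$ slightly above $(d-2)/(2\alpha)$. Since $\alpha S>\theta^+$, we have $e^{-\beta(S-t)}<\alpha$, and the bracket is positive. For $d=1$, the condition $\alpha S>\theta^+$ reads $1-e^{-\beta S}>\beta/2$, so the bracket is positive for small $t$. In both cases $c=0$ is not a local maximum, and

$$
\sup_{c,t}Z(c,t)>\sup_tZ(0,t). \tag{10}
$$

It remains to smooth the law. The function $x\mapsto e^{-\alpha t-(|x-c|^2-t)_+}$ has gradient of norm at most $2|x-c|e^{-\alpha|x-c|^2}$, so it is Lipschitz uniformly in $(c,t)$. Convolving the law of $X$ with a smooth radial density supported in $|x|\le\delta$ therefore changes $Z$ by $O(\delta)$, uniformly. For small $\delta$, inequality (10) persists and $p\kappa_1\le\alpha(\sqrt S+\delta)^2<\theta^++\varepsilon$. Theorem 1 completes the proof of (b). ∎

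### 4.3 No density breaks it much earlier

We prove (a). Assume (6) with $\alpha S\le\theta^-$. We must show that $Z(c,t)\le e^{-\alpha S}$ for all $(c,t)$.

Write $X=\sqrt Y\,u$, with $u$ uniform on the unit sphere and independent of $Y$. Put $\tau=t-|c|^2$, so that

$$
t-|X-c|^2=\tau+2(c\cdot u)\sqrt Y-Y .
$$

The even moments of $u_1$ satisfy $\mathbb Eu_1^{2j}=(2j-1)!!/\prod_{i=0}^{j-1}(d+2i)\le(2j-1)!!/d^j$. Hence

$$
\mathbb E\,e^{h\,c\cdot u}\le e^{h^2|c|^2/(2d)}\qquad(h\in\mathbb R). \tag{11}
$$

*Step 1: distant centres.* Since $\alpha t+(z-t)_+\ge\alpha z$, we have $Z(c,t)\le\sup_{r\ge0}\mathbb Ee^{-\alpha|ru-c|^2}$. With $P=\alpha r^2$ and $Q=\alpha|c|^2$, (11) gives

$$
\log\mathbb Ee^{-\alpha|ru-c|^2}\le-P-Q+\frac{2PQ}d=-\frac d2+\frac2d\Big(P-\frac d2\Big)\Big(Q-\frac d2\Big).
$$

This is at most $-Q$ if $Q\le d/2$, and at most $-d/2$ if $P\le d/2\le Q$. If both $P$ and $Q$ exceed $d/2$, shrink $r$ and $c$ by a common factor until $\min(P,Q)=d/2$. This increases the expectation, so the bound $-d/2$ holds again. Thus

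$$
Z(c,t)\le e^{-\min(\alpha|c|^2,\,d/2)}.
$$

As $\alpha S\le d/2$, we may assume from now on that $|c|^2<S$.

*Step 2: the case $\alpha S\le\alpha d/2$.* Here $\eta=2|c|^2/d<1$. Jensen's inequality and (11) give

$$
\mathbb E_u\min\big(1,e^{\tau+2(c\cdot u)\sqrt Y-Y}\big)\le\min\big(1,e^{\tau-(1-\eta)Y}\big)=\min\big(1,e^{\tau/(1-\eta)-Y}\big)^{1-\eta}.
$$

Applying Jensen's inequality in $Y$, and then (6), we obtain

$$
Z(c,t)\le e^{-\alpha t+\alpha\tau-\alpha(1-\eta)S}=e^{-\alpha S}e^{-\alpha|c|^2(1-2S/d)}\le e^{-\alpha S}.
$$

*Step 3: the case $\alpha S\le d/2-1-1/e$.* Step 2 loses a factor $\alpha$ by moving the angular average inside the minimum. To avoid this, we pair each direction with its opposite and use the following inequality, proved in the Appendix.

**Lemma 3.** *Let $Y\geq0$ satisfy (6), let $0\le a\le\sqrt S$ and $\tau\in\mathbb R$, and put*

$$
\phi(y)=\tfrac12\min\big(1,e^{\tau+2a\sqrt y-y}\big)+\tfrac12\min\big(1,e^{\tau-2a\sqrt y-y}\big).
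$$

*Then*

$$
G:=e^{\alpha(S-\tau)}\,\mathbb E\phi(Y)\le\cosh(2\alpha a\sqrt S)+2\alpha a^2(1+1/e).
$$

Apply the lemma with $a=|c\cdot u|<\sqrt S$ and average over $u$. Using (11) and $\mathbb E(c\cdot u)^2=|c|^2/d$, we get

$$
\begin{aligned}
e^{\alpha S}Z(c,t)&\le e^{-\alpha|c|^2}\Big[e^{2\alpha^2S|c|^2/d}+\frac{2\alpha|c|^2}d\Big(1+\frac1e\Big)\Big]\\
&\le\exp\Big[\frac{2\alpha|c|^2}d\Big(\alpha S+1+\frac1e-\frac d2\Big)\Big]\le1 .
\end{aligned}
$$

This proves (a). ∎

## 5 Heavy tails – Geometry of the optimal subset

We return to typical samples. Let $I$ be the index set of any measurably chosen optimal subset, and let $m$ be its centroid. Two random index sets are *close* if the size of their symmetric difference, divided by $N$, tends to zero in probability.

**Theorem 4.** *Let $f$ be rotationally invariant.*

*(a) The set $I$ is close to $\{i:|X_i|>R(\alpha)\}$ if and only if $r\Pr(|X|>r)\to0$ as $r\to\infty$.*

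*(b) If $r\Pr(|X|>r)\to\infty$, then $I$ is close to $\{i:X_i\cdot m/|m|\le h\}$, where $h$ solves $\Pr(X\cdot e_1\le h)=\alpha$.*

We use three classical facts.

1. Empirical frequencies converge uniformly over Boolean combinations of a fixed number of balls and half-spaces [8]. Consequently, the empirical means of $x\mathbf 1_b(x)$ converge uniformly over balls $b$ in a bounded region.
2. If $X$ is symmetric and $r\Pr(|X|>r)\to0$, the sample mean $\bar X$ tends to zero in probability [9, VII.7].
3. If at least $n$ of the real numbers $z_i$ satisfy $|z_i|>H$, then for independent fair signs, $\Pr(|\sum\pm z_i|\le H)\le2^{-n}\binom n{\lfloor n/2\rfloor}$ [10].

Below, $\mu$ is the law of $X$, and limits of random quantities are in probability.

### 5.1 The discarded points fill a ball around the centroid

Exchanging $i\in I$ with $j\notin I$ cannot increase the dispersion. By (1) with $c=m$,

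$$
|X_j-m|^2\le|X_i-m|^2+|X_i-X_j|^2/M. \tag{12}
$$

Since $|X_i-X_j|\le|X_i-m|+|X_j-m|$, it follows that $|X_j-m|\le|X_i-m|+|X_i-X_j|/M$.

Let $b(m)$ be the smallest closed ball centred at $m$ with $\mu$-mass $\beta$. We claim that $I$ is close to $\{i:X_i\notin b(m)\}$.

Fix a large $L$ and consider only the points of norm at most $L$. Let $\varrho$ be the least distance from $m$ to a selected one. Every discarded one is within $\varrho+2L/M$ of $m$. The shell between these two radii meets $\{|x|\le L\}$ in volume $O(1/M)$, uniformly in $m$ and $\varrho$, and hence in mass $o(1)$.

By Fact 1, $I$ differs from $\{i:|X_i-m|\geq\varrho\}$ in at most $N(\Pr(|X|>L)+o(1))$ indices. So the ball of radius $\varrho$ about $m$ has mass within $\Pr(|X|>L)+o(1)$ of $\beta$. Concentric balls are nested, and letting $L\to\infty$ proves the claim.

We next record how $b(m)$ depends on $m$. If $g_k\to g$ pointwise and $g(X)$ has no atoms, then sublevel sets of $g_k$ of mass $\beta$ converge in measure to that of $g$. This has two consequences.

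- As $m\to0$, we have $\mu(b(m)\triangle b(0))\to0$.
- As $|m|\to\infty$, we have $\mu\big(b(m)\triangle\{x\cdot m/|m|>h\}\big)\to0$. Indeed, by rotational invariance we may fix $m/|m|=e_1$, and then $|x-m|-|m|\to-x\cdot e_1$.

This half-space differs from its image under $x\mapsto-x$ by mass $2\min(\alpha,\beta)$, whereas $b(0)$ is invariant under that map. Hence $\mu(b(m)\triangle b(0))$ is bounded away from zero for large $|m|$.

### 5.2 Position of the centroid

Fix $K$ with $\Pr(|X|>K)<\alpha$. With probability tending to one, some $i\in I$ has $|X_i|\le K$. For $M\ge4$, inequality (12) then gives, for every $j\notin I$,

$$
\tfrac12|X_j|^2-2m\cdot X_j\le2K^2+2K|m| .
$$

Hence $|X_j|\le4|m|+2K$ and $-m\cdot X_j\le K^2+K|m|$. Since $Mm=N\bar X-\sum_{j\notin I}X_j$, we obtain

$$
|\bar X|\le4|m|+2K,\qquad \frac MN|m|^2\le|m|\,|\bar X|+K^2+K|m|. \tag{13}
$$

*Sufficiency in (a).* By Fact 2, $\bar X\to0$, so $m$ is tight by (13). The discarded points and $b(m)$ then lie within a tight distance of the origin. By Section 5.1 and Fact 1,

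$$
\alpha|m|^2=-\int_{b(m)}m\cdot x\,d\mu(x)+o(1).
$$

The integral is non-negative, because $x\in b(m)$ and $m\cdot x<0$ imply $-x\in b(m)$. So $m\to0$, and Section 5.1 gives the conclusion.

*Part (b).* Fix $H>0$, and let $n$ count the indices with $|X_i\cdot e_1|>HN$. It is binomial with mean at least $c_dN\Pr(|X|>2HN)$, where $c_d=\Pr(|u_1|\geq1/2)>0$. This mean diverges. Conditioning on the values $|X_i\cdot e_1|$ and using Fact 3, we get $\Pr(|\bar X|\le H)\to0$. By (13), $|m|\to\infty$, and Section 5.1 gives the conclusion.

*Necessity in (a).* Suppose $r_k\Pr(|X|>r_k)\ge\varepsilon>0$ with $r_k\to\infty$. For fixed $H$, take $N=\lfloor r_k/(2H)\rfloor$. Along this sequence $\Pr(n\ge1)$ is bounded away from zero, and Fact 3 gives $\Pr(|\bar X|>H)\ge\frac12\Pr(n\ge1)$. For large $H$, (13) and Section 5.1 show that $\mu(b(m)\triangle b(0))$ exceeds a positive constant with non-vanishing probability. Thus $I$ is not close to $\{i:X_i\notin b(0)\}$. ∎

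**Example 4 (Student densities).** Let $f(x)\propto(1+|x|^2)^{-(d+\nu)/2}$. The optimal subset is close to the complement of the centred ball for all $\nu>1$, including the infinite-variance range $1<\nu\le2$. This fails in the Cauchy case $\nu=1$, and for $0<\nu<1$ the optimal subset is close to a half-space. The change concerns the subset and not its value: by (5), $\mathbb E[D(\sigma^{\rm rad})/D^M_{\max}]\ge1-1/M$ for every $\nu$.

## 6 Conclusion and Outlook

Rotational invariance of the traits does not by itself justify the radial description of the most dispersed subset. In the lower tail, the radial formula is correct for every such density until its value is within $1+1/e$ of $d/2$, and for some smooth densities it is wrong before its value reaches $d/2$. Formula (3) holds on both sides of the transition. In typical samples, the centred ball describes the optimiser exactly when $r\Pr(|X|>r)\to0$.

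The exact value of $\theta_d(\alpha)$ remains open. Our upper bound comes from a local instability at $c=0$, so closing the gap requires deciding whether the centre can jump to a finite distance earlier. It would also be interesting to find the limit law of the centre for Cauchy tails.

## Appendix. Proof of Lemma 3

The case $a=0$ follows from (6), so let $a>0$. For $\tau\le-a^2$ both exponents in $\phi$ are non-positive, and $G$ is proportional to $e^{\beta\tau}$. We may therefore assume $\tau\ge-a^2$. Put

$$
q=\sqrt{\tau+a^2},\qquad \rho=q+a,\qquad \rho_0=(q-a)_+,\qquad s=\tau-2a\rho_0 .
$$

Then $\rho^2-\tau=2a\rho$, and $s=\rho_0^2$ whenever $\rho_0>0$. Considering $\sqrt y\ge\rho_0$ and $\sqrt y<\rho_0$ separately gives

$$
\phi(y)\le\chi_1(y):=\tfrac12+\tfrac12\min(1,e^{s-y}).
$$

**Case $\rho\ge\sqrt S$.** By (6),

$$
G\le\tfrac12e^{\alpha(S-\tau)}+\tfrac12e^{-2\alpha a\rho_0}.
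$$

From $0\le\sqrt S-a\le q$ we get $S-\tau\le2a\sqrt S$. From $\rho_0\ge(\sqrt S-2a)_+$ we get $e^{-2\alpha a\rho_0}\le e^{-2\alpha a\sqrt S}+4\alpha a^2$. Hence $G\le\cosh(2\alpha a\sqrt S)+2\alpha a^2$.

**Case $\rho<\sqrt S$.** We first build an admissible majorant of $\phi$. The function $\ell(y)=\log\cosh(2a\sqrt y)$ has derivative $a\tanh(2a\sqrt y)/\sqrt y$. This derivative is decreasing, and lies in $[0,1]$ for $y\ge\rho^2\geq a^2$. Define

$$
\chi_2(y)=\inf_{y'\ge\rho^2}\exp\big(\tau-y+\ell(y')+\ell'(y')(y-y')\big).
$$

This is an infimum of functions $Cv^\gamma$ with $C>0$ and $0\le\gamma\le1$, so it is admissible. By concavity of $\ell$,

$$
\chi_2(y)\ge e^{\tau-y}\cosh(2a\sqrt y)\ge\phi(y),
$$

and the first inequality is an equality for $y\ge\rho^2$. Applying (8) to $\min(\chi_1,\chi_2)$ gives

$$
\mathbb E\phi(Y)\le\mathbb E\big[\chi_1(Y_S);Y_S\le\rho^2\big]+\mathbb E\big[e^{\tau-Y_S}\cosh(2a\sqrt{Y_S});Y_S>\rho^2\big].
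$$

Multiply by $e^{\alpha(S-\tau)}$. By (6) for $Y_S$ and (7), the first term becomes at most

$$
\frac\beta2e^{2\alpha a\rho}+\frac12e^{-2\alpha a\rho_0}-\frac\alpha2e^{-2\beta a\rho-2a\rho_0}.
$$

For the second term, (7) gives $e^{\alpha(S-\tau)}\mathbb E[e^{\tau-Y_S};Y_S>r^2]=\alpha e^{-\beta(r^2-\tau)}$ when $r^2<S$. After an integration by parts, that term becomes

$$
\alpha e^{-2\beta a\rho}\cosh(2a\rho)+2\alpha a\int_\rho^{\sqrt S}e^{-\beta(r^2-\tau)}\sinh(2ar)\,dr .
$$

Add the two terms and subtract

$$
\cosh(2\alpha a\sqrt S)=\cosh(2\alpha a\rho)+2\alpha a\int_\rho^{\sqrt S}\sinh(2\alpha ar)\,dr .
$$

The result is $G-\cosh(2\alpha a\sqrt S)\le\alpha a(J_1+J_2)$, where

$$
J_1=\int_{\rho_0}^\rho\big(e^{-2\alpha ar}-e^{-2\beta a\rho-2ar}\big)dr,\qquad
J_2=\int_\rho^{\sqrt S}2\big(e^{-\beta(r^2-\tau)}\sinh(2ar)-\sinh(2\alpha ar)\big)dr .
$$

It remains to show that $J_1+J_2\le2a(1+1/e)$.

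The integrand of $J_1$ is at most $1-e^{-2a(\rho+r)}$. Substituting $\rho+r=2q+z$ gives

$$
J_1\le\int_0^{2a}\big(1-e^{-2a(2q+z)}\big)dz. \tag{14}
$$

For $J_2$, put $x=2ar$, $W=(r-a)^2-q^2\ge0$ and $E=e^{\alpha x}(1-e^{-2x})$. The integrand is $e^{-\beta W}E-2\sinh(\alpha x)$. Convexity of the exponential gives both $e^{-\beta W}\le\alpha+\beta e^{-W}$ and $\alpha E\le2\sinh(\alpha x)$. So the integrand is at most

$$
\begin{aligned}
\beta Ee^{-W}-\big(2\sinh(\alpha x)-\alpha E\big)&\le e^{-W}\big(E-2\sinh(\alpha x)\big)\\
&=e^{-W}\big(e^{-\alpha x}-e^{\alpha x-2x}\big)\le e^{-W}(1-e^{-2x}).
\end{aligned}
$$

The last expression equals $e^{q^2}\big(e^{-(r-a)^2}-e^{-(r+a)^2}\big)$. Its integral over $[\rho,\infty)$ telescopes, which gives

$$
J_2\le\int_0^{2a}e^{-z(2q+z)}\,dz. \tag{15}
$$

Finally, let $\zeta\in(0,1)$. The function $w\mapsto e^{-\zeta w}-e^{-w}$ is largest at $w_*=\log(1/\zeta)/(1-\zeta)\ge1$, where it equals $(1-\zeta)e^{-\zeta w_*}\le(1-\zeta)e^{-\zeta}$. Use this in the sum of (14) and (15), with $z=2a\zeta$ and $w=2a(2q+z)$:

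$$
J_1+J_2\le2a\Big(1+\int_0^1(1-\zeta)e^{-\zeta}\,d\zeta\Big)=2a\Big(1+\frac1e\Big).\qquad∎
$$
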